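# A Short Proof of the Capacity-Equivocation Bounds for the Finite State Markov Wiretap Channel with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite state Markov wiretap channel with delayed feedback, both the legitimate receiver and the eavesdropper see the channel state. The transmitter learns the state after a delay, either alone or together with the receiver's output. Dai, Ma and Luo bounded the two capacity-equivocation regions and determined them for degraded channels. We give a short, self-contained proof of these results for finite alphabets. Both inner bounds follow from one scheme, in which each message block is added to a hash of the previous codeword index and any fed-back output, and is then sent with an ordinary superposition code. The hash need not be fully secret, because one application of the chain rule transfers its equivocation to the message. As in the original statements, the auxiliary variable $U$ is taken to be a function of $V$. An example shows that the inner bound with output feedback fails if this condition is simply dropped.

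## I. Introduction

### A. Markov channels with delayed feedback

A finite state Markov channel has a transition law selected at each instant by a Markov chain, and it is a standard model of fading [2], [3]. Viswanathan [4] found its capacity when the receiver knows the state and returns it after a delay. His scheme multiplexes several codes, one for each value of the delayed state. An alternative, due to Shannon [5], is a single code whose letters are functions of the state known to the transmitter.

### B. The wiretap channel with feedback

Wyner [6] and Csiszár and Körner [7] determined the trade-off between rate and equivocation for memoryless wiretap channels. Ahlswede and Cai [8] showed that secure output feedback supplies a key, whose rate can be added to that of a wiretap code. Wiretap codes were later combined with keys drawn from causal state information [9], [10] and from generalized feedback [11].

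Dai, Ma and Luo [1] treated Markov states with delayed feedback; see [12] for a multiple-access version. Their central result is an inner bound with output feedback [1, Theorem 3]. Its proof uses rate splitting, multiplexing, binning, decoders for the eavesdropper, the balanced coloring lemma of [8], two separate cases and Fourier–Motzkin elimination. The related memoryless proofs also branch, into three cases in [9] and two strategies in [11].

A second line of work obtains secrecy by hashing [13], applied on top of an ordinary channel code [14], [15]. Two schemes are especially close to ours. Tahmasbi, Bloch and Yener [16] use the secret bits of one block's uniform codeword index as a one-time pad in the next block. Su, Wang and Bloch [17], in a quantum setting, hash the transmitted codeword into a key for later blocks and use no wiretap code. The idea of recycling the codeword as key material is therefore not new.

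### C. Contributions and organization

We reprove Theorems 1–4 of [1] and the two degraded capacity-equivocation regions, all for finite alphabets. The Gaussian examples of [1] are not treated. The simplification rests on two choices.

- **The codeword index and the fed-back output are hashed together.** The wiretap term and the key term of the inner bound then come from one estimate of one posterior probability. Omitting the output from the hash gives the bound without output feedback.
- **The pad is as long as the message block, even when it cannot be fully secret.** The equivocation of the message is at least the sum of the single-block equivocations of the pads. Thus the message is never divided according to how its parts are protected, and no leakage has to be tracked from block to block.

None of the devices listed above for [1] is needed. The achievability proof uses only basic properties of entropy, the ergodic theorem, and the inequalities of Markov, Chebyshev and Jensen. The converse arguments are standard and are included for completeness.

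Section II gives the model and the theorems. Section III treats two special cases, and Section IV concludes. The full proofs are in the appendices.

## II. Notations, Definitions and the Main Results

*Notations:* Logarithms have base 2, $[x]^+=\max\{x,0\}$, and $\oplus$ is bitwise addition modulo 2. We write $X^i=(X_1,\dots,X_i)$, which is empty for $i\le0$. The channel, state and auxiliary alphabets are finite.

*Definitions of the model:*

- The state $\{S_i\}_{i\in\mathbb Z}$ is a stationary, irreducible, aperiodic Markov chain with transition matrix $K$ and stationary law $\pi$. The message $W$ is uniform on $\mathcal W$, and $\Omega$ is the private randomness of the stochastic encoder. The state process, $W$ and $\Omega$ are independent.

- The delay $d\ge0$ is fixed. With state feedback only, $X_i=f_i(W,\Omega,S^{i-d})$. With state and output feedback, $X_i=f_i(W,\Omega,S^{i-d},Y^{i-d})$. When $d=0$, the last argument is read as $Y^{i-1}$.

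- Given $W$, $\Omega$, the state process and $(X^i,Y^{i-1},Z^{i-1})$, the outputs $(Y_i,Z_i)$ have law $P_{YZ|XS}(\cdot,\cdot|X_i,S_i)$.

- The receiver estimates $W$ from $(Y^N,S^N)$ with average error probability $P_e$. The eavesdropper's equivocation is $\Delta=\frac1NH(W|Z^N,S^N)$.

- A pair $(R,R_e)$ with $0\le R_e\le R$ is *achievable* if for every $\epsilon>0$ some code satisfies
$$\tfrac1N\log|\mathcal W|\ge R-\epsilon,\qquad \Delta\ge R_e-\epsilon,\qquad P_e\le\epsilon. \tag{2.1}$$
The achievable pairs form the region $\mathcal R$ with state feedback only, and the region $\mathcal R^f$ with state and output feedback.

In single-letter expressions, $\tilde S$ is the delayed state and $T=(S,\tilde S)$. Likewise $T_i=(S_i,S_{i-d})$. Let $\mathcal P$ be the set of laws
$$\pi(\tilde s)K^d(\tilde s,s)\,p(u,v|\tilde s)\,p(x|v,\tilde s)\,P_{YZ|XS}(y,z|x,s) \tag{2.2}$$
in which $U$ is a function of $V$. Let $\mathcal P^o\supseteq\mathcal P$ be the set of laws $p(u,v,s,\tilde s,x)P_{YZ|XS}(y,z|x,s)$ in which $U$ is a function of $V$. The next four theorems are numbered as in [1].

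***Main results on $\mathcal R$:***

**Theorem 1.** For every law in $\mathcal P$, the region $\mathcal R$ contains all pairs with
$$0\le R_e\le R\le I(V;Y|T),\qquad R_e\le[I(V;Y|U,T)-I(V;Z|U,T)]^+. \tag{2.3}$$

*Proof.* Appendix A proves this theorem together with Theorem 3. ∎

**Theorem 2.** Every pair in $\mathcal R$ satisfies (2.3) for some law in $\mathcal P^o$.

*Proof.* This follows from Fano's inequality and a telescoping sum; see Appendix B. ∎

**Remark 1.** In Theorem 1, requiring $U$ to be a function of $V$ loses nothing. For an arbitrary $p(u,v,x|\tilde s)$, replacing $V$ by $(U,V)$ preserves the bound on $R_e$ and does not decrease the bound on $R$.

***Main results on $\mathcal R^f$:***

**Theorem 3.** For every law in $\mathcal P$, the region $\mathcal R^f$ contains all pairs with
$$\begin{aligned}&0\le R_e\le R\le I(V;Y|T),\\ &R_e\le[I(V;Y|U,T)-I(V;Z|U,T)]^++H(Y|V,Z,T).\end{aligned} \tag{2.4}$$

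*Proof.* There are three steps, carried out in Appendix A.

- Send a uniform index with a superposition code. Let $A$ consist of the index and the fed-back output, and let $B$ be the eavesdropper's observation. With high probability, the posterior of $A$ given $B$ is at most about $2^{-nR_e}$.
- Some function $g$ with about $nR$ output bits therefore has $H(g(A)|B)$ at least about $nR_e$.
- In block $j$, place $W_j\oplus g(A_{j-1})$ in the index. The chain rule, applied from the last block to the first, gives equivocation at least $H(g(A)|B)$ per message block. ∎

**Theorem 4.** Every pair in $\mathcal R^f$ satisfies
$$R\le I(V;Y|T),\qquad R_e\le H(Y|Z,U,T)$$
for some law in $\mathcal P^o$. The law can be taken in $\mathcal P$, with $V=X$ and $U$ constant.

*Proof.* See Appendix C. ∎

**Remark 2.**

- Theorem 3 of [1] includes the clause that $U$ may be taken to be a function of $V$. We read this clause as part of the definition of the region, since Section III-B shows that the statement is false without it. For an arbitrary $p(u,v,x|\tilde s)$, replacing $V$ by $(U,V)$ gives (2.4) with $H(Y|U,V,Z,T)$ as the last term. This is (2.4) itself whenever $U\to(V,\tilde S)\to X$ is a Markov chain.
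- The intermediate region in [1, Appendix D] carries the constraint $R_e\le I(V;Y|U,T)$, which is absent from (2.4). No such constraint arises here, because the pad covers every message bit.

## III. Two Special Cases of the Model

### A. The degraded case

**Theorem 5.** Suppose that $P_{YZ|XS}(y,z|x,s)=P_{Y|XS}(y|x,s)P_{Z|Y}(z|y)$. Then
$$\mathcal R=\bigcup_{p(x|\tilde s)}\{(R,R_e):0\le R_e\le R\le I(X;Y|T),\ R_e\le I(X;Y|T)-I(X;Z|T)\},$$
$$\mathcal R^f=\bigcup_{p(x|\tilde s)}\{(R,R_e):0\le R_e\le R\le I(X;Y|T),\ R_e\le H(Y|Z,T)\},$$
where the joint law is (2.2) with $V=X$ and $U$ constant.

*Proof.* Degradedness gives
$$I(X;Y|T)-I(X;Z|T)=I(X;Y|Z,T)=H(Y|Z,T)-H(Y|X,Z,T). \tag{3.1}$$

*(Converse part:)* For $\mathcal R^f$, apply Theorem 4. For $\mathcal R$, combine (3.1) with (C1) and (C3) of Appendix C.

*(Direct part:)* Take $V=X$ and $U$ constant in Theorems 1 and 3, and use (3.1). ∎

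Setting $R_e=R$ gives the two secrecy capacities of the degraded channel,
$$\max_{p(x|\tilde s)}I(X;Y|Z,T)\qquad\text{and}\qquad\max_{p(x|\tilde s)}\min\{I(X;Y|T),H(Y|Z,T)\}.$$

### B. A noiseless case

Take a single state and $\mathcal X=\{0,1\}^3$. Let $Y=X$, and let $Z$ be the first two bits of $X$. Since $H(Y|Z)\le1$, Theorem 4 gives $R_e\le1$ throughout $\mathcal R^f$.

Now let $V=(V_1,V_2,V_3)$ be uniform, let $U$ be an independent uniform bit, and put $X=(V_1,V_2,V_3\oplus U)$. Then
$$I(V;Y)=2,\qquad I(V;Y|U)-I(V;Z|U)=3-2=1,\qquad H(Y|V,Z)=1.$$
These values satisfy (2.4) with $(R,R_e)=(2,2)$, which is not achievable. Hence Theorem 3 does not extend to arbitrary $p(u,v,x|\tilde s)$.

## IV. Conclusions

For finite alphabets, both inner bounds of [1] follow from one channel code and one hash function. Output feedback changes only the argument of the hash. In the achievability proof, the memory of the state is handled by the ergodic theorem, and the delay costs $d$ idle symbols per block.

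## Appendix A. Proof of Theorems 1 and 3

### A. Definitions

Fix a law $p\in\mathcal P$. Let $F$ denote the fed-back output: $F=Y$ for Theorem 3, and $F$ is constant for Theorem 1. Put
$$I_1=I(U;Y|T),\qquad I_2=I(V;Y|U,T),\qquad \Gamma=H(F,Z|V,T)-H(Z|U,T).$$
Since $U$ is a function of $V$,
$$I_1+I_2=I(V;Y|T),\qquad I_2+\Gamma=I(V;Y|U,T)-I(V;Z|U,T)+H(F|V,Z,T).$$
It suffices to achieve every pair with
$$0\le R_e\le R\le I_1+I_2,\qquad R_e\le I_2+\Gamma. \tag{A1}$$
Indeed, if the difference inside $[\,\cdot\,]^+$ is negative, replace $U$ by $V$. The difference becomes zero, and the other terms of (2.3) and (2.4) are unchanged.

Fix a pair satisfying (A1). For $\epsilon>0$ and $n\ge2/\epsilon$, set
$$\ell_r=\lfloor n[I_r-2\epsilon]^+\rfloor\ \ (r=1,2),\qquad \ell=\lfloor n[R-5\epsilon]^+\rfloor,\qquad k=\lfloor n[R_e-5\epsilon]^+\rfloor.$$
Then $0\le k\le\ell\le\ell_1+\ell_2$. When its arguments are sequences, $p$ denotes a product of single-letter terms, as in $p(y^n|u^n,t^n)=\prod_ip(y_i|u_i,t_i)$.

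### B. Construction of the code-book and the hash

A *block* consists of $d$ idle channel uses carrying a fixed symbol, followed by $n$ active uses numbered $1,\dots,n$. At active use $i$, the state $S_{i-d}$ belongs to the same block and is known to the transmitter.

An *index* is a string $m=(m',m'')\in\{0,1\}^{\ell_1}\times\{0,1\}^{\ell_2}$. A *code-book* is a table of letters $u_i(m',\tilde s)$ and $v_i(m,\tilde s)$. To send $M=(M',M'')$, the transmitter sets
$$U_i=u_i(M',S_{i-d}),\qquad V_i=v_i(M,S_{i-d}),$$
and draws $X_i\sim p(\cdot|V_i,S_{i-d})$ with fresh private randomness. This is superposition coding [18] with Shannon's strategy letters [5].

For $M$ uniform and independent of the states, put
$$A=(M,F^n),\qquad B=(Z^n,T^n).$$
We write $P$ for the law induced by a fixed code-book. The first lemma uses routine information-spectrum estimates [19].

**Lemma 1.** For every $\delta>0$ and all large $n$, there are a code-book and a decoder $\hat M(Y^n,T^n)$ such that
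$$\Pr\{\hat M\ne M\}+\Pr\{P(A|B)>2^{-k}\}\le\delta. \tag{A2}$$

*Proof.* Draw all letters $u_i(m',\tilde s)\sim p(u|\tilde s)$ independently. Given these, draw all letters $v_i(m,\tilde s)\sim p(v|u_i(m',\tilde s),\tilde s)$ independently. It suffices to show that both terms of (A2), averaged over the code-book, tend to zero.

Under this average, and given $T^n$, the tuples $(U_i,V_i,Y_i,Z_i)$ are independent with laws $p(\cdot|T_i)$. Let $\varphi$ be a real function on the support of $p$. By Chebyshev's inequality,
$$\frac1n\sum_{i=1}^n\Big(\varphi(T_i,U_i,V_i,Y_i,Z_i)-\mathbb E_p[\varphi\,|\,T=T_i]\Big)\to0$$
in probability. By the ergodic theorem, $\frac1n\sum_i\mathbb E_p[\varphi|T=T_i]\to\mathbb E_p\varphi$. Hence, in probability,
$$\frac1n\log\frac{p(Y^n|U^n,T^n)}{p(Y^n|T^n)}\to I_1,\qquad \frac1n\log\frac{p(Y^n|V^n,T^n)}{p(Y^n|U^n,T^n)}\to I_2, \tag{A3}$$
$$\frac1n\log\frac{p(Z^n|U^n,T^n)}{p(F^n,Z^n|V^n,T^n)}\to\Gamma. \tag{A4}$$

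*The first term.* Let $u^n(m')$ and $v^n(m)$ be the sequences read from the table along the actual delayed states. The decoder looks for a unique $m$ satisfying
$$p(Y^n|u^n(m'),T^n)\ge2^{n(I_1-\epsilon)}\,p(Y^n|T^n), \tag{A5}$$
$$p(Y^n|v^n(m),T^n)\ge2^{n(I_2-\epsilon)}\,p(Y^n|u^n(m'),T^n). \tag{A6}$$
If there is no unique such $m$, it outputs a fixed index. By (A3), the true index passes both tests with probability tending to one.

Condition on $(M,T^n,U^n,Y^n)$.

- If $m'\ne M'$, the letters of $u^n(m')$ are independent with laws $p(\cdot|T_i)$. The left side of (A5) therefore has mean $p(Y^n|T^n)$.
- If $m'=M'$ and $m''\ne M''$, the letters of $v^n(m)$ are independent with laws $p(\cdot|U_i,T_i)$. The left side of (A6) therefore has mean $p(Y^n|U^n,T^n)$.

By Markov's inequality and the union bound, some wrong index passes with probability at most
$$\sum_{r=1}^2(2^{\ell_r}-1)\,2^{-n(I_r-\epsilon)}\le2\cdot2^{-n\epsilon}.$$

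*The second term.* For each fixed code-book, Bayes' rule gives
$$P(A|B)\le P(M'',F^n|M',B)=2^{-\ell_2}\cdot\frac{p(F^n,Z^n|V^n,T^n)}{p(Z^n|U^n,T^n)}\cdot\frac{p(Z^n|U^n,T^n)}{P(Z^n|M',T^n)}. \tag{A7}$$
Given $(M',T^n)$, the sequence $U^n$ is fixed, so the last factor has mean at most $\sum_{z^n}p(z^n|U^n,T^n)=1$. It therefore exceeds $2^{n\epsilon}$ with probability at most $2^{-n\epsilon}$. Applying (A4) to the middle factor, we obtain
$$-\log P(A|B)\ge\ell_2+n(\Gamma-2\epsilon)\ge n(I_2+\Gamma-4\epsilon)-1\ge n(R_e-5\epsilon)$$
with probability tending to one. The left side is also nonnegative, so on this event it is at least $k$. ∎

Fix $\delta\in(0,1)$ and a code-book satisfying (A2). The second lemma is a form of privacy amplification [13]. Jensen's inequality is used in a similar way in [20], [21].

**Lemma 2.** There is a function $g$ of $A$, with values in $\{0,1\}^\ell$, such that
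$$H(g(A)|B)\ge(1-\delta)k-1.$$

*Proof.* Choose the values $g(a)$ independently and uniformly. For each $g$,
$$H(g(A)|B)=-\mathbb E\log\sum_{a:\,g(a)=g(A)}P(a|B).$$
For fixed $(A,B)$, the mean of the sum over the choice of $g$ is at most $P(A|B)+2^{-\ell}$. By Jensen's inequality, some $g$ satisfies
$$H(g(A)|B)\ge-\mathbb E\log\big(P(A|B)+2^{-\ell}\big).$$
The argument of the logarithm never exceeds $2$. By (A2) and $k\le\ell$, it is at most $2^{1-k}$ with probability at least $1-\delta$. The bound follows. ∎

The code-book and $g$ are now fixed and known to all parties.

### C. Encoding scheme

Use blocks $0,1,\dots,b$, so that $N=(b+1)(n+d)$. The message is $W=(W_1,\dots,W_b)$ with $W_j\in\{0,1\}^\ell$. Write $M_j$ and $A_j$ for the variables $M$ and $A$ of block $j$. The transmitter draws $M_0$ uniformly, and for $1\le j\le b$ it sends the index
$$M_j=\big(W_j\oplus g(A_{j-1}),\,D_j\big), \tag{A8}$$
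where $D_j$ consists of $\ell_1+\ell_2-\ell$ fresh uniform bits. Because of the idle uses, the transmitter knows $A_{j-1}$ by the first active use of block $j$.

The pair $(W_j,D_j)$ is uniform and independent of the states and all earlier blocks taken together. By (A8), the same holds for $M_j$. This gives the following property.

> $(\ast)$ Given $S^N$, the blocks, each consisting of its index and its active outputs, are independent. Each has the conditional law of the single block in Lemma 1, which depends only on that block's $T^n$. The idle outputs are conditionally independent of all these variables.

By stationarity, each block also has the unconditional law of the single block in Lemma 1.

### D. Decoding scheme

The receiver decodes each $M_j$ as in Lemma 1. If all decisions are correct, it knows every $A_j$ and recovers every $W_j$ from (A8). Hence $P_e\le(b+1)\delta$.

### E. Equivocation analysis

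We have
$$\begin{aligned}
H(W|Z^N,S^N)&=\sum_{j=1}^bH(W_j\,|\,W_{j+1},\dots,W_b,Z^N,S^N)\\
&\overset{(a)}{\ge}\sum_{j=1}^bH(W_j\,|\,A_j,\dots,A_b,Z^N,S^N)\\
&\overset{(b)}{=}\sum_{j=1}^bH(g(A_{j-1})\,|\,A_j,\dots,A_b,Z^N,S^N)\\
&\overset{(c)}{=}b\,H(g(A)|B).
\end{aligned} \tag{A9}$$
Step (a) holds because (A8) expresses $W_{j+1},\dots,W_b$ as functions of $A_j,\dots,A_b$. Step (b) holds because $A_j$ contains $W_j\oplus g(A_{j-1})$. Step (c) follows from $(\ast)$ and stationarity.

By (A9) and Lemma 2,
$$\lim_{n\to\infty}\frac{\log|\mathcal W|}{N}=\frac b{b+1}[R-5\epsilon]^+,\qquad \liminf_{n\to\infty}\Delta\ge\frac{b(1-\delta)}{b+1}[R_e-5\epsilon]^+.$$
Choose $\epsilon$ small and $b$ large, then $\delta$ so that $(b+1)\delta$ is small, and finally $n$ large. The three conditions in (2.1) are then met to any prescribed accuracy. This proves Theorems 1 and 3. ∎

## Appendix B. Proof of Theorem 2

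We begin with two bounds valid for either kind of feedback. Take a code satisfying (2.1), and put $\mathbf S=(S_{1-d},\dots,S_N)$. Given $S^N$, the added states are independent of $(W,Y^N,Z^N)$, so $N\Delta=H(W|Z^N,\mathbf S)$.

Let $h$ be the binary entropy function, and define $\eta$ by $N\eta=h(P_e)+P_e\log|\mathcal W|$. Fano's inequality gives $H(W|Y^N,\mathbf S)\le N\eta$. It follows that $\log|\mathcal W|\le N\log|\mathcal Y|+N\eta$, and so
$$\eta\le\frac{h(P_e)+P_e\log|\mathcal Y|}{1-P_e}\to0\quad\text{as }\epsilon\to0.$$
Since $W$ is independent of $\mathbf S$,
$$N(R-\epsilon-\eta)\le I(W;Y^N|\mathbf S)\le\sum_{i=1}^N\big[H(Y_i|T_i)-H(Y_i|W,Y^{i-1},\mathbf S)\big], \tag{B1}$$
$$N(R_e-\epsilon-\eta)\le I(W;Y^N|\mathbf S)-I(W;Z^N|\mathbf S)\le I(W;Y^N|Z^N,\mathbf S). \tag{B2}$$
Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put $(T,X,Y,Z)=(T_J,X_J,Y_J,Z_J)$.

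Now assume state feedback only. Following [7] and [1], set
$$U_i=(Y^{i-1},Z_{i+1}^N,\mathbf S),\qquad U=(U_J,J),\qquad V=(U,W),$$
where $Z_{i+1}^N=(Z_{i+1},\dots,Z_N)$. Given $(W,X^N,\mathbf S)$, the output pairs are independent with laws $P_{YZ|XS}(\cdot,\cdot|X_i,S_i)$. The law of $(U,V,T,X,Y,Z)$ therefore lies in $\mathcal P^o$.

Adding $Z_{i+1}^N$ to the conditioning in the last entropy of (B1) gives
$$R-\epsilon-\eta\le I(V;Y|T). \tag{B3}$$
For $\phi_i=I(W;Y^i,Z_{i+1}^N|\mathbf S)$, the chain rule gives $\phi_i-\phi_{i-1}=I(W;Y_i|U_i)-I(W;Z_i|U_i)$. The middle expression of (B2) is $\phi_N-\phi_0$, and $T$ is a function of $U$. Summing over $i$ yields
$$R_e-\epsilon-\eta\le I(V;Y|U,T)-I(V;Z|U,T). \tag{B4}$$

To pass to the limit, we bound the auxiliary alphabets. Put $c=|\mathcal X||\mathcal S|^2+2$. By Carathéodory's theorem, a convex combination of points of $\mathbb R^{c-1}$ is a convex combination of at most $c$ of them. We apply this twice, keeping $p(x,t|v)$ fixed.

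- For each $u$, reweight $p(v|u)$ onto at most $c$ values, preserving $p(x,t|u)$, $H(Y|V,T,U=u)$ and $H(Z|V,T,U=u)$.
- Reweight $p(u)$ onto at most $c$ values, preserving $p(x,t)$, $H(Y|V,T)$ and the right side of (B4).

Neither step changes the right sides of (B3) and (B4). The laws in $\mathcal P^o$ with $|\mathcal U|\le c$ and $|\mathcal V|\le c^2$ form a compact set. A limit point as $\epsilon\to0$ satisfies (2.3). ∎

## Appendix C. Proof of Theorem 4 and of the Converse Part of Theorem 5

Keep the notation of (B1) and (B2), with either kind of feedback. The conditional law of $X_i$ given the state process depends only on $S^{i-d}$. By the Markov property, $X_i\to S_{i-d}\to S_i$ is a Markov chain. Every $T_i$ has the same law, so $(T,X,Y,Z)$ has a law of the form
$$\pi(\tilde s)K^d(\tilde s,s)\,p(x|\tilde s)\,P_{YZ|XS}(y,z|x,s).$$
Also, $J\to(X,T)\to(Y,Z)$ is a Markov chain.

Conditioning further on $X_i$ gives $H(Y_i|W,Y^{i-1},\mathbf S)\ge H(Y_i|X_i,T_i)$. Thus (B1) implies
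$$R-\epsilon-\eta\le I(X;Y|T). \tag{C1}$$
Next, $H(Y^N|Z^N,\mathbf S)\le\sum_iH(Y_i|Z_i,T_i)\le NH(Y|Z,T)$. Thus (B2) implies
$$R_e-\epsilon-\eta\le H(Y|Z,T)-\tfrac1NH(Y^N|W,Z^N,\mathbf S)\le H(Y|Z,T). \tag{C2}$$
With state feedback only, we also have
$$H(Y^N|W,Z^N,\mathbf S)\ge H(Y^N|W,X^N,Z^N,\mathbf S)=NH(Y|X,Z,T),$$
and the first inequality of (C2) gives
$$R_e-\epsilon-\eta\le I(X;Y|Z,T). \tag{C3}$$

Let $\epsilon\to0$ along a sequence on which $p(x|\tilde s)$ converges. Then (C1) and (C2) prove Theorem 4, while (C1), (C3) and (3.1) prove the converse for $\mathcal R$ in Theorem 5. ∎

## References

[1] B. Dai, Z. Ma and Y. Luo, "Finite state Markov wiretap channel with delayed feedback," arXiv:1606.06418, 2016.

[2] H. S. Wang and N. Moayeri, "Finite-state Markov channel: a useful model for radio communication channels," *IEEE Trans. Veh. Technol.*, vol. 44, pp. 163–171, 1995.

[3] A. J. Goldsmith and P. P. Varaiya, "Capacity, mutual information, and coding for finite-state Markov channels," *IEEE Trans. Inf. Theory*, vol. 42, pp. 868–886, 1996.

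[4] H. Viswanathan, "Capacity of Markov channels with receiver CSI and delayed feedback," *IEEE Trans. Inf. Theory*, vol. 45, pp. 761–771, 1999.

[5] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289–293, 1958.

[6] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, pp. 1355–1387, 1975.

[7] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, pp. 339–348, 1978.

[8] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, pp. 258–275, Springer, 2006.

[9] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," *IEEE Trans. Inf. Theory*, vol. 58, pp. 2838–2849, 2012.

[10] T. S. Han and M. Sasaki, "Wiretap channels with causal state information: strong secrecy," arXiv:1708.00422, 2017.

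[11] G. Bassi, P. Piantanida and S. Shamai, "The wiretap channel with generalized feedback: secure communication and key generation," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[12] B. Dai, Z. Ma, M. Xiao, X. Tang and P. Fan, "Finite state multiple-access wiretap channel with delayed feedback," arXiv:1704.01238, 2017.

[13] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, pp. 1915–1923, 1995.

[14] M. Hayashi and R. Matsumoto, "Construction of wiretap codes from ordinary channel codes," arXiv:1001.1197, 2010.

[15] M. Bellare, S. Tessaro and A. Vardy, "A cryptographic treatment of the wiretap channel," arXiv:1201.2205, 2012.

[16] M. Tahmasbi, M. R. Bloch and A. Yener, "Learning an adversary's actions for secret communication," arXiv:1807.08670, 2018.

[17] S.-J. Su, S.-Y. Wang and M. R. Bloch, "A quantum-memory-free quantum secure direct communication protocol based on privacy amplification of coded sequences," arXiv:2601.21265, 2026.

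[18] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, pp. 2–14, 1972.

[19] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[20] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, pp. 3989–4001, 2011.

[21] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.
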